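# Swarm Evaporation under Fading Attractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm with strong repulsions and fading attractions on a connected graph is known to stay bounded. This paper asks which agents stay together when each is also driven by Brownian noise at temperature $T$, and how fast the fragments disperse. We work in dimension $n\ge2$ and assume that the attraction along an edge has magnitude $(c_{ij}+o(1))/d$ at large distance $d$, with $0\le c_{ij}<\infty$. To a partition $\sigma$ of the agents we assign the number $n(|\sigma|-1)-c(\sigma)/T$, where $c(\sigma)$ is the total weight of the edges it cuts. For all but finitely many temperatures, this number has a unique maximizer. We prove that the swarm is then clustered according to that partition with probability tending to one, whatever the initial condition. At every temperature, the rescaled moment of inertia converges to a squared Bessel process whose dimension is the maximum. In particular, the evaporation temperature is $1/n$ times the strength of the weighted graph, its fractional spanning-tree packing number.

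## I. Introduction

Attraction/repulsion laws hold a group of mobile agents together using only relative positions. Chen [1] proved that they succeed under a very weak hypothesis: if the interaction graph is connected and the repulsions are strong, then every trajectory is bounded, however quickly the attractions fade. Under noise this cannot remain true in general. We ask what replaces it. When the attractions are too weak to hold all the agents, which of them stay together, and how fast do the fragments disperse?

**Model.** Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ has position $x_i\in\mathbb R^n$, with $n\ge 2$, and $d_{ij}:=\|x_i-x_j\|$. The agents move according to

$$
dx_i=\sum_{j:\,ij\in E}g_{ij}(d_{ij})(x_j-x_i)\,dt+\sqrt{2T}\,dW_i, \tag{1}
$$

where $g_{ij}=g_{ji}$, the $W_i$ are independent Brownian motions, and $T>0$ is the **temperature**. The case $T=0$ is the model of [1].

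Noise competes on equal terms with an attraction of order $1/d$. We therefore assume that $d^2g_{ij}(d)$ has a finite limit $c_{ij}$ as $d\to\infty$. This covers all the Lennard-Jones type functions $g(d)=-Ad^{-n_1}+Bd^{-n_2}$, with integers $n_1>n_2>1$, considered in [1]. For these the limit is $B$ if $n_2=2$, and zero otherwise.

Several related problems have been studied. For two agents, the distance is a one-dimensional diffusion, and Bessel limits of such processes go back to Lamperti [2]. In the planar Keller–Segel particle system, the graph is complete and the attraction is exactly proportional to $1/d$. There, Itô's formula makes the moment of inertia a squared Bessel process until the system explodes; see Fournier and Jourdain [3], and Fournier and Tardy [4], who describe the collisions preceding the explosion. Andreasson and Svensson [5] treat Gibbs measures of log gases on the sphere with arbitrary couplings. They show that an optimization over subsets of particles determines the temperature of short-distance collapse and the clusters that form. Decompositions into stable clouds are known for one-dimensional exclusion systems with unequal jump rates [6].

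To our knowledge, the long-time behavior of (1) on a general graph has not been determined. The computation that works in [3], [4] suggests the Bessel dimension $n(N-1)-\sum_Ec_{ij}/T$, but this value is wrong in general. It can be negative while the swarm evaporates. The reason is that some groups of agents stay at short distances, where their interactions do not follow the $1/d$ law. We show that the dynamics selects these groups by solving an optimization problem over all partitions of $V$. The same problem defines the strength of a network [7] and its principal partitions [8].

The recurrence criterion in our main theorem follows from power counting in the manner of Weinberg [9]. The main contribution is the dynamical selection of the clusters, together with the limit laws. The proof starts from the idea behind the dilute partitions of [1]: at most length scales, a configuration consists of well-separated clusters. We combine this with a function of Graf [10] and Dereziński [11] from $N$-body scattering theory, and with the entropy method in self-similar variables (see, e.g., [12]).

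Section II states the main theorem. Section III proves two deterministic estimates on clusters, and Section IV applies them to system (1). Section V concludes. Two appendices contain the remaining proofs.

## II. Backgrounds and Main Theorem

### A. Backgrounds and notations

**Definition 1 (Admissible interactions).** A function $g\in C^1((0,\infty),\mathbb R)$ is **admissible** if:

1. there are $0<\alpha_-\le\alpha_+$ with $g\le0$ on $(0,\alpha_-]$ and $g\ge0$ on $[\alpha_+,\infty)$;
2. the limit $\lim_{d\to\infty}d^2g(d)$ exists and is finite.

Throughout, all $g_{ij}$ are admissible, with limits $c_{ij}\ge 0$ and common constants $\alpha_\pm$. The repulsions may be bounded or arbitrarily singular, and $G$ need not be connected. Set

$$
\psi_{ij}(d):=\int_1^d s\,g_{ij}(s)\,ds,\qquad \Psi:=\sum_{ij\in E}\psi_{ij}(d_{ij}).
$$

Each $\psi_{ij}$ is bounded below, and $\psi_{ij}(d)=(c_{ij}+o(1))\log d$ as $d\to\infty$.

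The centroid of the swarm is a Brownian motion, and we subtract it. The configuration $p=(x_1,\dots,x_N)$ then lies in $X:=\{p\in\mathbb R^{nN}\mid\sum_ix_i=0\}$, and $\|p\|^2$ is its **moment of inertia**. The configuration space is

$$
M:=\{p\in X\mid x_i\ne x_j\ \text{for all } ij\in E\}.
$$

It is connected because $n\ge2$. The process $p(t)$ has generator $L=T\Delta-\langle\nabla\Psi,\nabla\rangle$, which is symmetric with respect to $d\mu:=e^{-\Psi/T}dp$.

**Partitions.** Let $\sigma$ be a partition of $V$ into $|\sigma|$ blocks. It is *nontrivial* if $|\sigma|\ge2$. An edge is *cut* by $\sigma$ if its ends lie in different blocks, and $c(\sigma)$ is the sum of the $c_{ij}$ over the cut edges. We write $\sigma\wedge\sigma'$ for the coarsest common refinement of two partitions, and $\sigma\vee\sigma'$ for their finest common coarsening.

**Definition 2 (Optimal partitions).** Define

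$$
h(\sigma):=n(|\sigma|-1)-\frac{c(\sigma)}T,\qquad \delta:=\max_{|\sigma|\ge2}h(\sigma),\qquad\delta_+:=\max\{\delta,0\}.
$$

The trivial partition has $h=0$, so $\delta_+$ is the maximum of $h$ over all partitions. A partition is **optimal** if $h(\sigma)=\delta_+$.

The number $\delta$ has the sign of $T-T_c$, where

$$
T_c:=\frac1n\min_{|\sigma|\ge2}\frac{c(\sigma)}{|\sigma|-1}.
$$

The minimum is the *strength* of the weighted graph [7].

Let $X_\sigma\subset X$ be the subspace on which the agents of each block coincide. It has dimension $n(|\sigma|-1)$. The orthogonal projection $p_\sigma$ of $p$ onto $X_\sigma$ moves each agent to the centroid of its block, and we put $p^\sigma:=p-p_\sigma$.

Let $\mathbb S$ be the unit sphere of $X$. Let $\mathbb S_\sigma$ be the set of points of $\mathbb S\cap X_\sigma$ at which different blocks occupy different positions. The sets $\mathbb S_\sigma$, for $\sigma$ nontrivial, partition $\mathbb S$, and each is a connected manifold because $n\ge2$. For $y\in X_\sigma$, put

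$$
w_\sigma(y):=\prod_{ij\text{ cut by }\sigma}\|y_i-y_j\|^{-c_{ij}/T}.
$$

When $w_\sigma$ is integrable on $\mathbb S_\sigma$, let $\nu_\sigma$ be the probability measure on $\mathbb S_\sigma$ with density proportional to $w_\sigma$.

The letter $C$ denotes constants that may change from line to line. We fix a smooth function $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### B. Preliminaries and the main result

The first lemma is classical [8]. We include its short proof.

**Lemma 1.** *For any partitions $\sigma$ and $\sigma'$,*

$$
h(\sigma\wedge\sigma')+h(\sigma\vee\sigma')\ge h(\sigma)+h(\sigma'). \tag{2}
$$

*There are a finest optimal partition $\sigma_-$ and a coarsest one $\sigma_+$. They coincide for all but at most $N-1$ temperatures.*

*Proof.* Form the bipartite graph that joins a block of $\sigma$ to a block of $\sigma'$ when they intersect. It has $|\sigma|+|\sigma'|$ vertices, $|\sigma\wedge\sigma'|$ edges and $|\sigma\vee\sigma'|$ components. Hence $|\sigma\wedge\sigma'|+|\sigma\vee\sigma'|\ge|\sigma|+|\sigma'|$. An edge cut by $\sigma\wedge\sigma'$ is cut by at least one of $\sigma,\sigma'$, and an edge cut by $\sigma\vee\sigma'$ is cut by both. This proves (2), so the optimal partitions are closed under $\wedge$ and $\vee$.

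Let $\sigma$ be optimal at $T$, and $\sigma'$ at $T'>T$. By (2), $h(\sigma\wedge\sigma')\ge h(\sigma')$ at $T$. The inequality becomes strict at $T'$ unless $|\sigma\wedge\sigma'|=|\sigma'|$. So $\sigma'$ refines $\sigma$. The number of blocks therefore increases at each temperature where $\sigma_-\ne\sigma_+$, which can happen at most $N-1$ times. ∎

**Lemma 2.** *For every $p(0)\in M$, the solution of (1) almost surely stays in $M$ for all time. It satisfies $\mathbb E\|p(t)\|^2\le\|p(0)\|^2+C(1+t)$, and its law has a density for $t>0$.*

The proof is in Appendix A. We now state the main result.

**Theorem 1.** *Let $n\ge2$ and $T>0$, let all $g_{ij}$ be admissible, and let $p(0)\in M$.*

1. ***Recurrence.*** *The process $p(t)$ is recurrent if $\delta<2$. It is positive recurrent if $\delta<0$, and null recurrent if $0<\delta<2$. If $\delta>2$, then $\|p(t)\|\to\infty$ almost surely.*

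2. ***Clusters.*** *Fix $\epsilon\in(0,1/4)$. With probability tending to one as $t\to\infty$,*
$$
\begin{aligned}
d_{ij}(t)&\le t^{\epsilon} &&\text{for all } i,j \text{ in the same block of }\sigma_-,\\
d_{ij}(t)&> t^{1/2-\epsilon} &&\text{for all } i,j \text{ in different blocks of }\sigma_+.
\end{aligned}
$$

3. ***Size.*** *As $\lambda\to\infty$, the process $s\mapsto\|p(\lambda s)\|^2/(2T\lambda)$ converges in law, for the locally uniform topology, to the squared Bessel process*
$$
dZ=\delta_+\,ds+2\sqrt Z\,dB,\qquad Z(0)=0.
$$
*Moreover, $\mathbb E\|p(t)\|^2/t\to2T\delta_+$.*

4. ***Shape.*** *Suppose that $\delta>0$ and that the optimal partition $\sigma$ is unique. Then $\nu_\sigma$ is well defined, and for every continuous $\varphi:\mathbb S\to\mathbb R$,*
$$
\frac1{\log t}\int_1^t\Big|\,\mathbb E\,\varphi\Big(\frac{p(s)}{\|p(s)\|}\Big)-\int\varphi\,d\nu_\sigma\Big|\,\frac{ds}s\longrightarrow0 .
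$$

The blocks of an optimal partition induce connected subgraphs, since splitting a disconnected block raises $h$. So when the optimal partition is unique, part 2 says that with probability tending to one it is a dilute partition of $(G,p(t))$ in the sense of [1], with respect to $t^{1/2-\epsilon}$.

**Remark 1.** Suppose that $c_{ij}=c>0$ on every edge.

- By the theorem of Tutte [13] and Nash-Williams [14], $G$ has $k$ edge-disjoint spanning trees if and only if every partition $\sigma$ cuts at least $k(|\sigma|-1)$ edges. Thus $T_c\ge kc/n$ if and only if $G$ has $k$ edge-disjoint spanning trees.
- A tree has $T_c=c/n$, and the complete graph has $T_c=Nc/(2n)$. For $c/n<T<3c/(2n)$, a triangle holds together although an isolated pair does not.
- Let $G$ consist of two complete graphs on $k\ge3$ vertices joined by one edge. For $c/n<T<kc/(2n)$, the swarm splits into the two cliques, and $\delta=n-c/T$. In the plane, the cliques drift apart and yet meet again infinitely often. For $T$ slightly above $c/n$, the value $n(N-1)-|E|c/T$ mentioned in the introduction is negative.

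The process $p(t/T)$ solves (1) at temperature one, with interactions $g_{ij}/T$. **We therefore take $T=1$ in the rest of the paper.**

## III. Dilute Partitions Across Scales

For $p\in X$ and $\rho>0$, join any two agents with $d_{ij}\le\rho$, whether or not they are neighbors in $G$. Let $\sigma_\rho(p)$ be the partition into the resulting connected components. For $R\ge2$, define

$$
h_R(p):=\frac1{\log R}\int_1^Rh(\sigma_\rho(p))\,\frac{d\rho}\rho .
$$

The functions $h_R$ are uniformly bounded, and $h_R\le\delta_+$. Multiplying $R$ by a factor bounded above and below changes $h_R$ by $O(1/\log R)$, uniformly in $p$.

The next theorem shows that $h_R$ controls both the rate at which a swarm expands and the volume available to it.

**Theorem 2.** *The following hold as $R\to\infty$.*

1. *There are smooth functions $\Theta_R$ on $X$ such that*
$$
0\le\Theta_R-\|p\|^2\le\frac{CR^2}{\log R},\qquad\|\nabla\Theta_R-2p\|\le\frac{CR}{\log R},\qquad\sup_M|L\Theta_R-2h_R|\to0 .
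$$
2. *We have*
$$
\int_MR^{-h_R(p)}\,e^{-\|p\|^2/R^2}\,d\mu\le R^{o(1)} .
$$

### A. A moment of inertia that ignores short edges

We use the construction of Graf [10] and Dereziński [11]. Write $\nabla_i$ for the $i$-th component of the gradient on $X$.

**Lemma 3.** *There are a constant $K>1$ and smooth functions $\Phi_\rho$ on $X$, for $\rho>0$, such that:*

- *(a) $0\le\Phi_\rho-\|p\|^2\le C\rho^2$, $\ \|\nabla\Phi_\rho-2p\|\le C\rho$, and $\|\nabla^2\Phi_\rho\|\le C$;*
- *(b) $\nabla_i\Phi_\rho=\nabla_j\Phi_\rho$ wherever $d_{ij}\le\rho/2$;*
- *(c) if no distance between two agents of $p$ lies in $[\rho/2,K\rho]$, and $\sigma=\sigma_\rho(p)$, then $\Phi_\rho(q)-\|q_\sigma\|^2$ is constant for $q$ near $p$.*

*Proof.* Put $\Lambda:=11N$ and

$$
F(p):=\max_\sigma\big\{\|p_\sigma\|^2+\Lambda^{N-|\sigma|}\big\}=\|p\|^2+\max_\sigma\big\{\Lambda^{N-|\sigma|}-\|p^\sigma\|^2\big\}.
$$

The last maximum lies in $[1,\Lambda^N]$. Let $\sigma$ attain it, and put $k:=N-|\sigma|$. Then $\|p^\sigma\|^2\le\Lambda^k$, so each agent is within $\Lambda^{k/2}$ of the centroid of its block. In particular, $\sigma$ separates all pairs with $d_{ij}>2\Lambda^{N/2}$.

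Suppose that $\sigma$ separates a pair with $d_{ij}\le1$. The centroids of the two blocks are then within $3\Lambda^{k/2}$ of each other. Merging the blocks lowers $\|p_\sigma\|^2$ by at most $9N\Lambda^k<\Lambda^{k+1}-\Lambda^k$, which contradicts maximality. So $\sigma$ joins all pairs with $d_{ij}\le1$. Consequently, on $\{d_{ij}<1\}$ the function $F$ depends on $x_i$ and $x_j$ only through $x_i+x_j$.

Let $\Phi_1$ be the convolution of $F$ with a smooth even probability density supported in the ball of radius $1/4$. A displacement in this ball changes each distance by less than $1/2$. Properties (a)–(c) follow for $\rho=1$, with $K:=2\Lambda^{N/2}+1$. Finally, set $\Phi_\rho(p):=\rho^2\Phi_1(p/\rho)$. ∎

### B. Proof of Theorem 2

*Part 1.* Let $\rho\ge1$. We have

$$
L\Phi_\rho=\Delta\Phi_\rho-\sum_{ij\in E}g_{ij}(d_{ij})\,\langle x_i-x_j,\nabla_i\Phi_\rho-\nabla_j\Phi_\rho\rangle .
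$$

By (b), edges with $d_{ij}\le\rho/2$ contribute nothing. By (a), each other term of the sum equals $2d_{ij}^2\,g_{ij}(d_{ij})\,(1+O(\rho/d_{ij}))$. Since $d^2g_{ij}(d)$ is bounded on $[1/2,\infty)$,

$$
|L\Phi_\rho|\le C\quad\text{on } M,\ \text{uniformly in }\rho\ge1. \tag{3}
$$

Let $\varepsilon(\rho):=\sum_{ij\in E}\sup_{d\ge\rho/2}|d^2g_{ij}(d)-c_{ij}|$, which tends to zero as $\rho\to\infty$. We claim that

$$
|L\Phi_\rho(p)-2h(\sigma_\rho(p))|\le C\varepsilon(\rho)+C\sum_{i<j}\frac\rho{d_{ij}}\,\mathbf 1\{d_{ij}\ge\rho/2\}. \tag{4}
$$

If some distance lies in $[\rho/2,K\rho]$, the last sum is at least $1/K$, and (4) follows from (3). Otherwise, (c) gives $\Delta\Phi_\rho=2n(|\sigma_\rho(p)|-1)$, and the edges longer than $\rho/2$ are exactly those cut by $\sigma_\rho(p)$. So (4) holds in this case too.

Define

$$
\Theta_R:=\frac1{\log R}\int_1^R\Phi_\rho\,\frac{d\rho}\rho .
$$

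The first two bounds follow from (a). Each term of the last sum in (4) has integral at most $2$ with respect to $d\rho/\rho$. Averaging (4) therefore gives the third.

*Part 2.* Put $[d]:=\min\{\max\{d,1\},R\}$. Let $\tau$ be a minimum spanning tree of the complete graph on $V$ with lengths $d_{ij}$. By Kruskal's algorithm, $|\sigma_\rho(p)|-1$ is the number of edges of $\tau$ longer than $\rho$. Also, every edge of $G$ cut by $\sigma_\rho(p)$ is longer than $\rho$. Integrating in $\rho$ gives

$$
h_R(p)\log R\ge n\sum_{ij\in\tau}\log[d_{ij}]-\sum_{ij\in E}c_{ij}\log[d_{ij}].
$$

Admissibility gives $\psi_{ij}(d)\ge c_{ij}\log[d]-o(\log R)$, uniformly in $d>0$. Since $d_{ij}^2\le2\|p\|^2$, we obtain

$$
R^{-h_R}e^{-\|p\|^2/R^2}e^{-\Psi}\le R^{o(1)}\sum_\tau\prod_{ij\in\tau}[d_{ij}]^{-n}\,e^{-d_{ij}^2/(2NR^2)},
$$

where the sum now runs over all trees on $V$. For each tree, the vectors $x_i-x_j$, $ij\in\tau$, are linear coordinates on $X$. In these coordinates the integral of the product factorizes and is $O((\log R)^{N-1})$. ∎

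## IV. Analysis and Proof of Theorem 1

Subsection IV-A proves the recurrence criterion. Subsection IV-B describes the densities that are nearly self-similar. In Subsection IV-C, an entropy balance shows that the law of the swarm passes through such densities, which forces the optimal clustering. Subsection IV-D derives the limit laws.

### A. Recurrence and transience

Let $\mathcal A_R:=\{R/2\le\|p\|\le R\}$. If $\sigma_\rho(p)$ is trivial, then $\|p\|\le N^{3/2}\rho$. Hence $h_R\log R\le\delta\log R+C$ on $\mathcal A_R$, and Theorem 2 gives

$$
\mu(\mathcal A_R)\le R^{\delta+o(1)}. \tag{5}
$$

For a lower bound, choose a nontrivial $\sigma$ with $h(\sigma)=\delta$. Consider the tube of points $r\theta+z$. Here $r\ge r_0$ with $r_0$ large, $\theta$ ranges over a small closed ball in $\mathbb S_\sigma$, and $z$ ranges over a closed ball of $X_\sigma^\perp$ on which the agents of each block are distinct. On this tube, the cut edges have lengths comparable to $r$, and the other edges have bounded potentials. So, uniformly on the tube,

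$$
d\mu=r^{\delta-1+o(1)}\,dr\,d\theta\,dz. \tag{6}
$$

By (5) and (6), $\mu(M)<\infty$ if $\delta<0$, and $\mu(M)=\infty$ if $\delta>0$.

Let $\mathcal F$ be the closure of $C_c^\infty(M)$ in the norm $(\int(\varphi^2+\|\nabla\varphi\|^2)\,d\mu)^{1/2}$. It contains $C_c^\infty(X)$, as shown in Appendix A. We use the following standard facts [15, Sections 1.5–1.6]. The irreducible symmetric diffusion $p(t)$ is recurrent if and only if there are $\varphi_k\in\mathcal F$ with $\varphi_k\to1$ a.e. and $\int\|\nabla\varphi_k\|^2d\mu\to0$. Otherwise, each set of finite $\mu$-measure has finite expected occupation time from almost every starting point.

If $\delta<2$, the functions $\zeta(2\|p\|/R)$ satisfy this criterion by (5). A recurrent diffusion is positive recurrent exactly when its invariant measure is finite, which gives the assertions for $\delta<2$.

If $\delta>2$, apply the Cauchy–Schwarz inequality along the rays of the tube. By (6), the integral of $\varphi^2\,d\mu$ over the part $r\le r_0+1$ of the tube is at most $C\int\|\nabla\varphi\|^2d\mu$, for all $\varphi\in\mathcal F$. So the criterion fails, and the process spends a finite time in each ball. By Lemma 2, this holds from every starting point.

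By (3) with $\rho=1$, a process started in $\{\|p\|\le R\}$ stays in some fixed larger ball for unit time with probability at least $1/2$. Returns to $\{\|p\|\le R\}$ at arbitrarily large times would thus give an infinite occupation time, by the strong Markov property. Hence $\|p(t)\|\to\infty$. This proves part 1 of Theorem 1.

### B. Nearly self-similar densities

All densities below are taken with respect to $\mu$. The density proportional to $e^{-\omega\|p\|^2/2}$ solves $\nabla u+\omega up=0$. The next proposition determines the size and shape of approximate solutions.

**Proposition 1.** *Suppose that $\delta>0$. Let $u_k\in W^{1,1}_{\rm loc}(M)$ be probability densities, and let $\omega_k\ge0$ tend to zero. Assume that $a_k:=\int\omega_k\|p\|^2u_k\,d\mu$ is bounded and that*

$$
\int(1+\|p\|)\,\|\nabla u_k+\omega_ku_k\,p\|\,d\mu\to0. \tag{7}
$$

*Then $a_k\to\delta$. If the optimal partition $\sigma$ is unique, then $\nu_\sigma$ is well defined, and the law of $p/\|p\|$ under $u_k\mu$ converges weakly to it.*

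The proof is in Appendix B.

### C. Selection of the optimal partitions

Call an initial law **regular** if it has a bounded density with compact support in $M$. For such a law, let $u_t$ be the density of $p(t)$, and put

$$
m(t):=\mathbb E\|p(t)\|^2,\qquad S(t):=-\int u_t\log u_t\,d\mu .
$$

**Lemma 4.** *For a regular initial law, $u_t\in\mathcal F$ for $t>0$. The functions $S$ and $m$ are finite and locally absolutely continuous on $(0,\infty)$, and*

$$
\dot S=\int\frac{\|\nabla u_t\|^2}{u_t}\,d\mu,\qquad\dot m=-2\int\langle p,\nabla u_t\rangle\,d\mu\qquad\text{for a.e. } t.
$$

These standard identities are justified in Appendix A.

**Proposition 2.** *For every $p(0)\in M$, we have $\mathbb E\,h_{\sqrt t}(p(t))\to\delta_+$.*

*Proof.* By Lemma 2, the law of $p(1)$ is a limit of regular laws in total variation. The evolution does not increase this distance, and the functions $h_R$ are uniformly bounded. We may therefore assume that the initial law is regular. Define

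$$
a(t):=\frac{m(t)}{2t},\qquad J(t):=\int\Big\|\frac{\nabla u_t}{u_t}+\frac p{2t}\Big\|^2u_t\,d\mu,\qquad\beta:=\liminf_{t\to\infty}\frac{2S(t)}{\log t}.
$$

The function $a$ is bounded on $[1,\infty)$, and $\beta\ge0$ because $S$ is nondecreasing.

*1) Entropy forces expansion.* Jensen's inequality gives $S(s)\le\int Fu_s\,d\mu+\log\int e^{-F}d\mu$. Take $F=h_R\log R+\|p\|^2/R^2$ with $R=\sqrt t$. By part 2 of Theorem 2,

$$
\mathbb E\,h_{\sqrt t}(p(s))\ge\frac{2S(s)}{\log t}-o(1)\qquad\text{uniformly in } 0<s\le t. \tag{8}
$$

Since $h_R\le\delta_+$, we have $\beta\le\delta_+$, and it suffices to prove $\beta=\delta_+$. This is immediate if $\delta\le0$, so assume that $\delta>0$.

Apply Itô's formula to $\Theta_{\sqrt t}$. The local martingale term is a martingale by the moment bound of Lemma 2. By part 1 of Theorem 2,

$$
a(t)=\frac1t\int_0^t\mathbb E\,h_{\sqrt t}(p(s))\,ds+o(1). \tag{9}
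$$

Use (8) for $s\in[\theta t,t]$, and let $t\to\infty$ and then $\theta\to0$. This gives

$$
\liminf_{t\to\infty}a(t)\ge\beta. \tag{10}
$$

*2) Expansion produces entropy.* Expanding the square in $J$ and using Lemma 4, we find $J=\dot S-\dot m/(2t)+m/(4t^2)$. Equivalently, $\frac d{dt}(S-a)=J+a/(2t)$. Hence

$$
2S(t)=\int_1^t\big(a(s)+2sJ(s)\big)\frac{ds}s+O(1), \tag{11}
$$

and so

$$
\beta\ge\liminf_{t\to\infty}\big(a(t)+2tJ(t)\big). \tag{12}
$$

*3) Conclusion.* Since $J\ge0$, inequalities (10) and (12) yield times $t_k\to\infty$ with $a(t_k)\to\beta$ and $t_kJ(t_k)\to0$. Consider the densities $u_{t_k}$, with $\omega_k=1/(2t_k)$. By the Cauchy–Schwarz inequality, the integral in (7) is at most $\big(2(1+m(t_k))J(t_k)\big)^{1/2}$, which tends to zero. Proposition 1 gives $a(t_k)\to\delta$. Thus $\beta=\delta$. ∎

### D. Clusters and limit laws

*Proof of part 2 of Theorem 1.* There is a $\gamma>0$ such that $h\le\delta_+-\gamma$ on all nonoptimal partitions. Consider the proportion of scales $\rho\in[1,\sqrt t]$, measured by $d\rho/\rho$, at which $\sigma_\rho(p(t))$ is not optimal. By Proposition 2, this proportion tends to zero in probability.

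So, with probability tending to one, $\sigma_\rho(p(t))$ is optimal at some $\rho_1\le t^\epsilon/N$ and at some $\rho_2\ge t^{1/2-\epsilon}$. Two agents in the same block of $\sigma_-$ then share a block of $\sigma_{\rho_1}(p(t))$, and their distance is at most $N\rho_1$. Two agents in different blocks of $\sigma_+$ lie in different blocks of $\sigma_{\rho_2}(p(t))$, and their distance exceeds $\rho_2$. ∎

*Proof of part 3.* Put $Z_\lambda(s):=\Theta_{\sqrt\lambda}(p(\lambda s))/(2\lambda)$. It differs from $\|p(\lambda s)\|^2/(2\lambda)$ by at most $C/\log\lambda$. By Itô's formula,

$$
Z_\lambda(s)=Z_\lambda(0)+\int_0^sb_\lambda(r)\,dr+\mathcal M_\lambda(s),\qquad b_\lambda(r):=\tfrac12L\Theta_{\sqrt\lambda}(p(\lambda r)),
$$

where $\mathcal M_\lambda$ is a continuous martingale with

$$
\frac d{ds}\langle\mathcal M_\lambda\rangle=\frac{\|\nabla\Theta_{\sqrt\lambda}\|^2}{2\lambda}=4Z_\lambda+O\Big(\frac{1+Z_\lambda}{\log\lambda}\Big).
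$$

The drifts $b_\lambda$ are uniformly bounded. By Theorem 2, Proposition 2 and the bound $h_R\le\delta_+$, we have $b_\lambda(r)\to\delta_+$ in $L^1$ for each $r>0$.

The Burkholder–Davis–Gundy and Gronwall inequalities give uniform moment bounds, and $\mathbb E|Z_\lambda(s)-Z_\lambda(r)|^4\le C|s-r|^2$ on bounded intervals. So the family is tight, and every limit solves the martingale problem of the squared Bessel process of dimension $\delta_+$ started at zero. That problem has a unique solution [16, Chapter XI].

Finally, (9) also holds for a deterministic initial condition. With Proposition 2, it gives $\mathbb E\|p(t)\|^2/t\to2\delta_+$. ∎

*Proof of part 4.* As before, it suffices to treat a regular initial law. Proposition 1, applied at the times $t_k$ above, shows that $\nu_\sigma$ is well defined.

By (8), $2S(t)\le(\delta+o(1))\log t$. By (10), $\liminf a\ge\delta$. Hence (11) gives $\int_1^tJ(s)\,ds=o(\log t)$.

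Let $e(s)$ be the absolute value in the statement, and fix $\epsilon>0$. By Proposition 1, there is a $\kappa>0$ such that $e(s)\le\epsilon$ whenever $s$ is large and $sJ(s)\le\kappa$. Thus $e(s)\le\epsilon+CsJ(s)/\kappa$ for all large $s$. The logarithmic average of $e$ is therefore at most $\epsilon+o(1)$. ∎

## V. Conclusions

For admissible interactions in dimension $n\ge2$, the fragmentation of a noisy swarm is governed by one optimization over partitions. Its maximizer, when unique, gives the clusters, and its maximum gives the Bessel dimension of the swarm. Neither depends on the initial condition or on the interactions at bounded distances.

Some questions remain. At the exceptional temperatures of Lemma 1, we do not determine the distances between agents that are joined by $\sigma_+$ but separated by $\sigma_-$. The shape law is proved only in logarithmic time average. We have not treated attractions with $d^2g_{ij}(d)\to\infty$, nor the case $n=1$, in which the configuration space is disconnected.

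## Appendix A

*Proof of Lemma 2.* The drift is locally Lipschitz on $M$, so there is a unique solution up to a lifetime $\xi$. By (3) and $\Phi_1\ge\|p\|^2$, a stopping argument shows that the path is almost surely bounded on $\{\xi<\infty\}$. It remains to show, for each $R$, that

$$
v(p):=\mathbb E_p\big[e^{-\xi};\ \textstyle\sup_{t<\xi}\|p(t)\|<R\big]=0 .
$$

The set $X\setminus M$ is a finite union of subspaces of codimension $n\ge2$, and $e^{-\Psi}$ is bounded. Logarithmic cutoffs therefore give numbers $r_k\downarrow0$ and Lipschitz functions $\varphi_k:X\to[0,1]$, equal to $1$ within distance $r_k$ of $X\setminus M$, such that

$$
\int_{\|p\|<R}\big(\varphi_k^2+\|\nabla\varphi_k\|^2\big)\,d\mu\to0. \tag{13}
$$

Let $\xi_k$ be the exit time from $D_k:=\{\|p\|<R,\ \operatorname{dist}(p,X\setminus M)>r_k\}$. Put $v_k(p):=\mathbb E_p[e^{-\xi_k}\varphi_k(p(\xi_k))]$, so that $v\le v_k$ on $D_k$. The function $v_k$ solves $Lv_k=v_k$ with boundary values $\varphi_k$. Hence it minimizes $\int_{D_k}(f^2+\|\nabla f\|^2)\,d\mu$ among functions $f$ with these boundary values. By (13) and interior elliptic estimates, $v_k\to0$ locally uniformly. Thus $v=0$ and $\xi=\infty$.

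The moment bound follows from (3) and Itô's formula for $\Phi_1$. Girsanov's theorem, applied up to the exit times of compact subsets of $M$, gives absolute continuity. ∎

Multiplication by $1-\varphi_k$ also shows that $C_c^\infty(X)\subset\mathcal F$.

*Proof of Lemma 4.* The semigroup of $p(t)$ is the self-adjoint Markov semigroup of the form $\int\|\nabla\varphi\|^2d\mu$ on $\mathcal F$. So $0\le u_t\le\|u_0\|_\infty$, and $t\mapsto u_t$ is a smooth curve in $\mathcal F$ for $t>0$. The entropy is finite because

$$
-\log\|u_0\|_\infty\le S(t)\le m(t)+\log\int e^{-\|p\|^2}d\mu .
$$

Put $f_\epsilon(u):=(u+\epsilon)\log(1+u/\epsilon)-u$. Then

$$
\frac d{dt}\int f_\epsilon(u_t)\,d\mu=-\int\frac{\|\nabla u_t\|^2}{u_t+\epsilon}\,d\mu .
$$

As $\epsilon\to0$, we have $\int f_\epsilon(u_t)\,d\mu+\log\epsilon\to-S(t)-1$. Integrating in time and using monotone convergence gives the formula for $\dot S$.

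For $\dot m$, use $\frac d{dt}\int\varphi u_t\,d\mu=-\int\langle\nabla\varphi,\nabla u_t\rangle\,d\mu$ with $\varphi=\|p\|^2\zeta(\|p\|/R)$. Integrate in time and let $R\to\infty$. Dominated convergence applies because $\int\|p\|\|\nabla u_t\|\,d\mu\le(m\dot S)^{1/2}$. ∎

## Appendix B

We prove Proposition 1 by induction on $N$. Whenever the proposition holds for a system with $\delta>0$, it implies the Hardy inequality

$$
\int u\,d\mu\le C\int(1+\|p\|)\,\|\nabla u\|\,d\mu \tag{14}
$$

for all nonnegative integrable $u\in W^{1,1}_{\rm loc}(M)$. Indeed, if (14) failed, there would be densities satisfying (7) with $\omega_k=0$, and the proposition would give $\delta=0$.

For $A\subset V$, we use the subscript $A$ for the objects of the sub-system induced by $A$. The induction hypothesis enters only in Step 4, where (14) is applied to sets $A$ with $2\le|A|<N$. For $N=2$ there are no such sets, so the argument also covers the base case.

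Let $P_k:=u_k\mu$. Since $\int\omega_k\|p\|\,dP_k\le(\omega_ka_k)^{1/2}\to0$, hypothesis (7) gives

$$
\int\|\nabla u_k\|\,d\mu\to0,\qquad\int\|p\|\,\|\nabla u_k\|\,d\mu\le C \tag{15}
$$

for large $k$. By a subsequence argument, we may assume that the images of $P_k$ and of $\omega_k\|p\|^2P_k$ under $p\mapsto p/\|p\|$ converge weakly to measures $\nu$ and $\nu'$ on $\mathbb S$. Then $\nu(\mathbb S)=1$ and $\nu'(\mathbb S)=\lim a_k$.

### A. The limit measure

**Step 1: the mass leaves every bounded set.** Let $P_\infty$ be a vague limit of $P_k$ on $X$ along a subsequence. By (15), the Poincaré inequality and the connectedness of $M$, a further subsequence of $u_k$ converges in $L^1_{\rm loc}(M)$ to a constant. This constant is zero, since $\mu(M)=\infty$ by (6). Thus $P_\infty(M)=0$.

Now let $y_0\in X\setminus M$, and let $\sigma$ be the partition into agents that coincide in $y_0$. Use coordinates $p=y+r\theta$, where $y$ lies in a small neighborhood $Y$ of $y_0$ in $X_\sigma$, $\theta$ is a unit vector of $X_\sigma^\perp$, and $r\le r_0$. If $Y$ and $r_0$ are small, the cut edges have bounded potentials. The other edges have lengths proportional to $r$ and smaller than $\alpha_-$, so their potentials are nonincreasing in $r$. Hence the density $H$ of $\mu$ in these coordinates satisfies $H(r)\le CH(r')$ for $r\le r'$ on each ray.

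On almost every ray, for $r\le r_0/2\le r'\le r_0$, it follows that

$$
u_k(r)H(r)\le Cu_k(r')H(r')+C\int_r^{r'}\|\nabla u_k\|\,H\,ds .
$$

Average over $r'$, and integrate over $r<\epsilon$, $y$ and $\theta$. By (15), $P_k(y\in Y,\ r<\epsilon)\le C\epsilon$. So $P_\infty(Y)=0$. Countably many such sets $Y$ cover $X\setminus M$, and hence $P_\infty=0$.

**Step 2: identification on each $\mathbb S_\sigma$.** Fix a nontrivial $\sigma$. Let $U$ be a smooth vector field on $X_\sigma\setminus\{0\}$, with values in $X_\sigma$, that is homogeneous of degree one. Assume that its support meets $\mathbb S$ in a compact subset of $\mathbb S_\sigma$. We claim that

$$
\int_{\mathbb S_\sigma}\frac{\operatorname{div}(w_\sigma U)}{w_\sigma}\,d\nu=\int_{\mathbb S_\sigma}\langle U(y),y\rangle\,d\nu' . \tag{16}
$$

Write $y=p_\sigma$ and $z=p^\sigma$. For small $\eta>0$, put

$$
\chi_\eta(p):=\zeta\Big(\frac{\|z\|}{\eta\|y\|}\Big),\qquad\tilde U(p):=\big(1-\zeta(\|y\|)\big)\,\chi_\eta(p)\,U(y).
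$$

The field $\tilde U$ translates each block rigidly, and $\|\tilde U\|\le C\|p\|$. On its support, the cut edges have lengths at least $\|p\|/C$. Therefore

$$
D:=\operatorname{div}\tilde U-\langle\tilde U,\nabla\Psi\rangle=\operatorname{div}\tilde U-\sum_{ij\text{ cut}}g_{ij}(d_{ij})\langle x_i-x_j,\tilde U_i-\tilde U_j\rangle
$$

is bounded. As $\|p\|\to\infty$, it differs by a uniform $o(1)$ from

$$
F_\eta:=\operatorname{div}(\chi_\eta U)-\chi_\eta\sum_{ij\text{ cut}}\frac{c_{ij}}{d_{ij}^2}\langle x_i-x_j,U_i-U_j\rangle,
$$

which is continuous on $X\setminus\{0\}$ and homogeneous of degree zero.

Integration by parts and (7) give

$$
\int D\,dP_k=-\int\langle\tilde U,\nabla u_k\rangle\,d\mu=\int\omega_k\langle\tilde U,p\rangle\,dP_k+o(1).
$$

To justify the first equality, multiply $\tilde U$ by $\zeta(\|p\|/R)\prod(1-\zeta(Rd_{ij}))$, with the product over the uncut edges. The resulting field has compact support in $M$. The product is constant along $\tilde U$, and the derivative of the first factor contributes $O(P_k(\|p\|\ge R))$. Now let $R\to\infty$.

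Letting $k\to\infty$ and using Step 1, we get

$$
\int F_\eta\,d\nu=\int\chi_\eta\langle U(y),y\rangle\,d\nu' .
$$

With $s=\|z\|/(\eta\|y\|)$, we have $\langle U,\nabla\chi_\eta\rangle=-s\zeta'(s)\langle U,y\rangle/\|y\|^2$. So $F_\eta$ is bounded uniformly in $\eta$. As $\eta\to0$, it tends to $\operatorname{div}(w_\sigma U)/w_\sigma$ on $\mathbb S_\sigma$, and to zero elsewhere on $\mathbb S$. Dominated convergence proves (16).

Take $U$ tangent to the spheres in (16). Then $w_\sigma^{-1}\nu$ has zero distributional gradient on the connected manifold $\mathbb S_\sigma$, so

$$
\nu=\text{const}\cdot w_\sigma\cdot(\text{surface measure})\quad\text{on }\mathbb S_\sigma. \tag{17}
$$

Next take $U=\varphi(y/\|y\|)\,y$. Since $w_\sigma$ is homogeneous of degree $-c(\sigma)$, we have $\operatorname{div}(w_\sigma U)=h(\sigma)\varphi w_\sigma$. Hence

$$
\nu'=h(\sigma)\,\nu\quad\text{on }\mathbb S_\sigma. \tag{18}
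$$

### B. Optimality of its partitions

Fix $\sigma$ with $\nu(\mathbb S_\sigma)>0$. We show that $h(\sigma)=\delta$.

**Step 3: no nontrivial coarsening of $\sigma$ has a larger value of $h$.** By (17), $w_\sigma$ is integrable on $\mathbb S_\sigma$, and hence locally integrable on $X_\sigma\setminus\{0\}$. Let $\sigma'$ be nontrivial and strictly coarser than $\sigma$. Near a point of $\mathbb S_{\sigma'}$,

$$
w_\sigma(y)\ge C^{-1}\operatorname{dist}(y,X_{\sigma'})^{-(c(\sigma)-c(\sigma'))}.
$$

The subspace $X_{\sigma'}$ has codimension $n(|\sigma|-|\sigma'|)$ in $X_\sigma$. Integrability forces $c(\sigma)-c(\sigma')<n(|\sigma|-|\sigma'|)$, that is, $h(\sigma')<h(\sigma)$.

**Step 4: no refinement of $\sigma$ has a larger value of $h$.** If $\sigma'$ refines $\sigma$, then $h(\sigma')-h(\sigma)=\sum_{A\in\sigma}h_A(\sigma'|_A)$. It therefore suffices to show that $\delta_A\le0$ for each block $A$ with $|A|\ge2$. Suppose that $\delta_A>0$. Since $A\ne V$, inequality (14) holds for the sub-system on $A$.

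Regard $X_A$ as a subspace of $X$, and write $p=q+z$ with $z\in X_A$ and $q\perp X_A$. Thus $q$ is obtained from $p$ by moving the agents of $A$ to their centroid. For $b\in(0,1)$, let $O_b$ be the open cone of those $q$ in which this centroid is farther than $b\|q\|$ from every agent outside $A$.

Let $\sqrt\eta\le b/2$, and let $q\in O_b$ with $\|q\|\ge1/\eta$. For $\|z\|\le\sqrt\eta\|q\|$, each edge leaving $A$ has length at least $1$, and within a factor of two of its length at $z=0$. Since $|\psi_{ij}'(d)|\le C/d$ for $d\ge1$, there is a function $Q$ with

$$
C^{-1}Q(q)\,e^{-\Psi_A(z)}\le e^{-\Psi(q+z)}\le C\,Q(q)\,e^{-\Psi_A(z)},
$$

where $C$ does not depend on $q$ or $\eta$.

Let $\chi(z)$ equal $1$ for $\|z\|\le\eta\|q\|$, equal $0$ for $\|z\|\ge\sqrt\eta\|q\|$, and be affine in $\log\|z\|$ in between. On its support,

$$
(1+\|z\|)\|\nabla\chi\|\le\frac4{\log(1/\eta)},\qquad1+\|z\|\le2\sqrt\eta\,\|p\| .
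$$

For almost every such $q$, apply (14) to $z\mapsto\chi(z)u_k(q+z)$. Multiply by $Q(q)$ and integrate over $q$. Using (15), we obtain

$$
P_k\big(q\in O_b,\ \|q\|\ge1/\eta,\ \|z\|<\eta\|q\|\big)\le\frac C{\log(1/\eta)}+C\sqrt\eta .
$$

By Step 1, the condition $\|q\|\ge1/\eta$ can be dropped in the limit $k\to\infty$. The remaining conditions define an open cone containing $\mathbb S_\sigma\cap O_b$. Letting $\eta\to0$ gives $\nu(\mathbb S_\sigma\cap O_b)=0$. Letting $b\to0$ then gives $\nu(\mathbb S_\sigma)=0$, a contradiction.

**Step 5: conclusion.** Let $\sigma^*$ be optimal. By Step 4, $h(\sigma\wedge\sigma^*)\le h(\sigma)$. By (2),

$$
h(\sigma\vee\sigma^*)\ge h(\sigma^*)=\delta>0 .
$$

So $\sigma\vee\sigma^*$ is nontrivial, and Step 3 gives $h(\sigma)\ge h(\sigma\vee\sigma^*)\ge\delta$.

Thus $\nu$ is carried by the sets $\mathbb S_\sigma$ with $\sigma$ optimal. By (18),

$$
\lim_ka_k=\nu'(\mathbb S)=\sum_\sigma h(\sigma)\,\nu(\mathbb S_\sigma)=\delta .
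$$

If the optimal partition $\sigma$ is unique, then (17) shows that $\nu_\sigma$ is well defined and that $\nu=\nu_\sigma$. ∎
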